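\documentclass[a4paper,10pt]{amsart}
\usepackage[english]{babel}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*)}

\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Sh}{Sh}
\newcommand{\T}{\top}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\GG}{\mathbb G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
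\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\m}{\mathsf m}
\newcommand{\eps}{\varepsilon}

\title[Lotka-Volterra systems with invariant interactions]{Large Lotka-Volterra systems with orthogonally invariant interactions: the law of the equilibria, and the sharp threshold in the symmetric case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Lotka-Volterra systems with $N$ species, non-negative growth rates, and a random interaction matrix whose law is invariant under orthogonal conjugation. The matrix has bounded norm and is not asymptotically scalar. Without assuming symmetry or stability, we prove that every sequence of uninvadable equilibria with bounded mean square has, along subsequences, a truncated Gaussian abundance law given the growth rates, with the matching proportion of surviving species.

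For symmetric matrices with a limiting spectrum and no destabilizing outliers, the dynamics is governed by an explicit spectral quantity $\gamma_\star$. If $\gamma_\star>1/2$, all trajectories converge for large $N$, and almost all of their limits share an explicit asymptotic abundance law. Under a regularity condition on the spectral edge, almost all trajectories have the same limit. If $\gamma_\star<1/2$ and the limiting spectrum has mass less than $1/2$ at the stability boundary, almost all trajectories are unbounded. This gives the sharp thresholds of the GOE and Wishart models. The main tool is a bound on the probability that two randomly rotated sets intersect.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Equilibria of a large Lotka-Volterra system}
Consider $N$ species whose abundances solve the Lotka-Volterra (LV) system
\begin{equation}\label{eq:LV}
\frac{dx}{dt}=x\odot(r_N-M_Nx),\qquad M_N=I_N-\Sigma_N,\qquad x(0)\in(0,\infty)^N .
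\end{equation}
Here $\odot$ is the entrywise product, $r_N\in\RR_+^N$ collects the growth rates, and $\Sigma_N$ is a random interaction matrix. Theoretical ecology asks when such a community settles down, how many species remain, and how their abundances are distributed. For Gaussian interactions, Bunin \cite{Bun} and Galla \cite{Gal} predicted by the methods of statistical physics that the equilibrium abundances are distributed as $(\sigma Z+\bar r)_+/\delta$, where $Z$ is standard Gaussian, $\bar r$ is a typical growth rate, and $(\delta,\sigma)$ solves a few scalar equations.

Akjouj, Hachem, Ma\"ida and Najim \cite{AHMN} proved this law for two models, with $\Sigma_N$ equal to $1/\kappa$ times a normalized GOE matrix or a Wishart matrix of aspect ratio $c$. They need $\kappa>2$ and $\kappa>(1+\sqrt c)^2$ respectively, although their scalar equations remain solvable for
\begin{equation}\label{eq:two}
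\kappa>\sqrt2\qquad\text{and}\qquad \kappa>\big(1+\sqrt{c/2}\big)^2 .
\end{equation}
They leave open the convergence of the proportion of surviving species, and they propose rotationally invariant matrices as a further model. Their method has since been extended to variance profiles \cite{Hac} and to elliptic matrices \cite{GHN}.

\subsection*{Linear Complementarity Problem}
An equilibrium $x$ is \emph{uninvadable} if no absent species has a positive growth rate at $x$. These equilibria are the solutions of the Linear Complementarity Problem (LCP)
\begin{equation}\label{eq:LCP}
x\succcurlyeq0,\qquad w:=M_Nx-r_N\succcurlyeq0,\qquad x^\T w=0 .
\end{equation}
The proofs in \cite{AHMN,Hac,GHN} construct an approximate solution by Approximate Message Passing (AMP) and compare it with the true one. The comparison is carried out in a regime where $M_N+M_N^\T$ is positive definite. Outside this regime \eqref{eq:LCP} may have many solutions, and following one algorithm says nothing about the others.

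\subsection*{Random matrix model and results}
The two numbers in \eqref{eq:two} have a common meaning. Each is the limiting norm of a principal submatrix of $\kappa\Sigma_N$ that keeps half of the species. We show that this reflects a general rule for matrices whose law is invariant under $\Sigma\mapsto O\Sigma O^\T$, with $O$ orthogonal. This class contains the GOE, Wishart and Gaussian elliptic ensembles, is closed under independent sums and products, and allows any spectrum.

Theorem~\ref{th:law} describes all the solutions of \eqref{eq:LCP} with bounded mean square at once, whether they are stable or not, and whether $\Sigma_N$ is symmetric or not. Their only possible limiting laws are the truncated Gaussians above, and the proportion of survivors converges along with the law. Theorem~\ref{th:sym} treats symmetric matrices without destabilizing outliers. Apart from boundary cases specified there, the dynamics converges if a fixed subcommunity of slightly more than $N/2$ species is stable, and otherwise almost every trajectory is unbounded.

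Invariant ensembles were introduced in this ecological context, at a physical level of rigor, by Giral Mart\'inez \cite{GM}; see also \cite{RCG} for trait-based interactions. We claim no novelty for the form of the scalar equations. For the GOE and Wishart models, the numbers in \eqref{eq:two} were identified by Montanari and Richard \cite{MR} as the values of non-negative principal component analysis, which already gives boundedness of the trajectories above these thresholds. Other rigorous work on invariant disorder includes results on convex problems \cite{GAK}, on the mean-field limit of spin glass dynamics \cite{FMWW}, and on free energies and ground states \cite{FMWW,OAI}. As far as we know, it does not cover all stationary points of a non-convex problem, or equations with no underlying energy.

\subsection*{An intersection inequality}
A solution of \eqref{eq:LCP} is a point where the graph of $M_N$, a randomly rotated subspace of $\RR^{N\times2}$, meets a fixed union of $2^N$ orthants of dimension $N$. Proposition~\ref{prop:inter} bounds the probability of such a meeting by a product of two Gaussian areas, one for each set. The graph has area one. Because $r_N\succcurlyeq0$, the orthants have total area at most one. The union bound over all supports therefore costs nothing on the exponential scale, and every solution must be typical for both Gaussian measures.

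The inequality is related to the kinematic formulas of integral geometry \cite{SW}, and to the Kac-Rice method used for LV systems in \cite{Ros} and for Gaussian risk landscapes in \cite{MS}. As in \cite{BBM}, a determinant is controlled by concentration of measure. Here it never has to be evaluated, which is why no spectral assumption is needed. We do not use AMP.

\subsection*{Outline of the article}
Section~\ref{sec:main} contains the assumptions and the results. Theorems~\ref{th:law} and~\ref{th:sym} are proved in Sections~\ref{sec:law} and~\ref{sec:sym}. Three technical lemmas are proved in the appendix.

\subsection*{Main notations}
We write $[N]=\{1,\dots,N\}$. The relation $\succcurlyeq$ and the positive part $x_+$ are entrywise, while $\le$ and $<$ between symmetric matrices refer to quadratic forms. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|x\|_0$ counts the non-zero entries of $x$. For $S\subset[N]$, $\RR^S$ is the coordinate subspace, $x_S$ is the projection of $x$ on it, and $M_S$ is the principal submatrix. We set $\tau(B)=N^{-1}\tr B$. The empirical law of the pairs $(x_i,y_i)$ is $\mu^{x,y}$, and $\cP_2$ refers to convergence in the quadratic Wasserstein distance. The standard Gaussian measure on $\RR^N$ is $\GG$. \emph{Eventually} means: with probability one, for all large $N$.

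\section{Problem statement, assumptions, and main results}\label{sec:main}

\subsection{Equilibria and invariant matrices}
Let $\cS_N$ be the set of solutions of \eqref{eq:LCP}. A \emph{trajectory} is a maximal forward solution of \eqref{eq:LV}, and ``almost every trajectory'' refers to Lebesgue measure on $x(0)$. An equilibrium is \emph{globally stable} if it is Lyapunov stable and attracts every trajectory.

\begin{assumption}\label{ass:r}
The vector $r_N\succcurlyeq0$ is independent of $\Sigma_N$. Almost surely, $\mu^{r_N}$ converges in $\cP_2$ to a deterministic law $\bar\mu$ which is not the point mass at zero.
\end{assumption}

\begin{assumption}\label{ass:inv}
For every orthogonal matrix $O$, the matrices $O\Sigma_NO^\T$ and $\Sigma_N$ have the same law. There is a constant $K$ such that, almost surely,
\[
\limsup_N\|M_N\|<K\qquad\text{and}\qquad\liminf_N\big(\tau(M_N^\T M_N)-\tau(M_N)^2\big)>0 .
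\]
\end{assumption}

The last condition says that $M_N$ is not asymptotically scalar. Let $\bar r\sim\bar\mu$ and $Z\sim\mathcal N(0,1)$ be independent. To a pair $(s,\sigma)\in(0,\infty)^2$ we always attach the numbers
\begin{equation}\label{eq:param}
\gamma=\PP(\sigma Z+\bar r>0)\in(1/2,1),\qquad q=\EE(Z+\bar r/\sigma)_+^2,\qquad \delta=\frac{s\gamma}{1-\gamma}.
\end{equation}
The matrix enters through two functions, which are, when the limits exist,
\begin{equation}\label{eq:g}
g_1(s)=\lim_N\tau(G_N),\qquad g_2(s)=\lim_N\tau(G_N^\T G_N),\qquad G_N=(M_N+s)^{-1}.
\end{equation}
The scalar system for $(s,\sigma)$ is
\begin{subequations}\label{sys}
\begin{align}
s\,g_1(s)&=1-\gamma,\label{sys-a}\\
\frac{g_1(s)^2}{g_2(s)}+\frac{\gamma^2}{q}&=1.\label{sys-b}
\end{align}
\end{subequations}

\subsection{The general case}

\begin{theorem}\label{th:law}
Under Assumptions~\ref{ass:r} and~\ref{ass:inv}, the following holds with probability one. Let $x_N\in\cS_N$ be chosen arbitrarily, for $N$ in an infinite set, with $\|x_N\|=O(\sqrt N)$. Then there are $(s,\sigma)\in(0,\infty)^2$ and a subsequence along which:
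\begin{enumerate}
\item The vector $v_N=\delta x_N-M_Nx_N$ satisfies $\mu^{r_N,v_N}\to\cL(\bar r,\sigma Z)$ in $\cP_2$. Moreover,
\begin{equation}\label{eq:law}
\mu^{r_N,x_N}\xrightarrow{\ \cP_2\ }\cL\Big(\bar r,\frac{(\sigma Z+\bar r)_+}{\delta}\Big)\qquad\text{and}\qquad\frac{\|x_N\|_0}{N}\longrightarrow\gamma .
\end{equation}
\item The vector $u_N=(M_N+s)x_N$ satisfies $u_N^\T W_Nu_N/\|u_N\|^2-\tau(W_N)\to0$ for every fixed non-commutative polynomial $W_N$ in $M_N$ and $M_N^\T$.
\item If $\|(M_N+s)^{-1}\|$ stays bounded, then the limits \eqref{eq:g} exist and $(s,\sigma)$ solves \eqref{sys}.
\end{enumerate}
On the same event, every sequence $x_N\in\cS_N$ with $\|x_N\|=O(\|M_Nx_N\|)$ satisfies
\begin{equation}\label{eq:half}
\liminf_N\|x_N\|_0/N\ge1/2 .
\end{equation}
\end{theorem}

In the classical stability regime, this identifies the limit for non-symmetric matrices as well.

\begin{corollary}\label{cor:diss}
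Let Assumptions~\ref{ass:r} and~\ref{ass:inv} hold. Suppose that, almost surely, $\liminf\lambda_{\min}(M_N+M_N^\T)>0$ and \eqref{eq:g} holds for all $s>0$ with deterministic limits. Then \eqref{sys} has a unique solution in $(0,\infty)^2$. Eventually \eqref{eq:LV} has a globally stable equilibrium, and these equilibria satisfy \eqref{eq:law} almost surely.
\end{corollary}

This covers the Gaussian models of \cite{AHMN} and \cite{GHN} in the ranges considered there, and settles the convergence of the proportion of survivors for them.

\subsection{The symmetric case}

\begin{assumption}\label{ass:sym}
The matrix $\Sigma_N$ is symmetric. Almost surely, the spectral measure of $M_N$ converges weakly to a deterministic law $\nu$, and
\[
\liminf_N\lambda_{\min}(M_N)\ge-s_0,\qquad\text{where}\quad s_0=\max(0,-\min\supp\nu).
\]
\end{assumption}

The case of interest is $s_0>0$, where $M_N$ has a positive proportion of negative eigenvalues. For $s>0$ we now set
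\[
g_2(s)=\int\frac{\nu(dt)}{(t+s)^2}\in(0,\infty],\qquad g_1(s)=\int\frac{\nu(dt)}{t+s},\qquad\phi(s)=1-sg_1(s),
\]
the last two being defined when $g_2(s)<\infty$. This agrees with \eqref{eq:g} for $s>s_0$. The quantity that governs the dynamics is
\begin{equation}\label{eq:gstar}
\gamma_\star=\sup_{s>s_0}\phi(s)=\sup_{s>s_0}\int\frac{t}{t+s}\,\nu(dt).
\end{equation}
When $s_0>0$, Lemmas~\ref{lem:pos} and~\ref{lem:neg} below show that $\gamma_\star$ is the relative size at which a fixed principal submatrix of $M_N$ stops being positive definite.

We call $(s,\sigma)\in(0,\infty)^2$ a \emph{weak solution} of \eqref{sys} if $g_2(s)<\infty$, \eqref{sys-a} holds, and the left side of \eqref{sys-b} is at least $1$, with equality if $s>s_0$. The \emph{index} of $x\in\cS_N$ is the number of negative eigenvalues of $(M_N)_{\supp x}$. Equilibria of positive index are linearly unstable. Let $\cS_N^0$ be the set of elements of $\cS_N$ of index zero.

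\begin{theorem}\label{th:sym}
Let Assumptions~\ref{ass:r}, \ref{ass:inv} and~\ref{ass:sym} hold.
\begin{enumerate}
\item Suppose $\gamma_\star>1/2$. Then \eqref{sys} has a unique weak solution $(s,\sigma)$ with $s\ge s_0$. Eventually, every trajectory converges, and almost every trajectory has its limit in $\cS^0_N$. With probability one, every sequence $x_N\in\cS_N^0$ satisfies \eqref{eq:law}.
\item Suppose $\gamma_\star>1/2$ and $s>s_0$; the latter is automatic if $s_0=0$ or $g_2(s_0)=\infty$. Then eventually $\cS_N^0$ is a single point $x_N^\star$, which is Lyapunov stable and attracts almost every trajectory. If $g_2=\infty$ on all of $(0,s_0]$, then eventually $\cS_N=\{x_N^\star\}$ and $x_N^\star$ is globally stable.
\item Suppose $\gamma_\star<1/2$ and $\nu(\{0\})<1/2$. Then eventually $\cS_N^0$ is empty and almost every trajectory is unbounded.
\end{enumerate}
\end{theorem}

\begin{remark}[scope]
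The condition $g_2(s_0)=\infty$ holds at a square-root edge and at an atom. We make no claim for $\gamma_\star=1/2$, and no uniqueness claim for the equilibrium when $s=s_0$. For non-symmetric matrices, we do not study the dynamics beyond Corollary~\ref{cor:diss}.
\end{remark}

\begin{remark}[spectral gaps can create further equilibria]
The last condition in (ii) cannot simply be dropped. Take $r_N=\mathbf 1$ and $\Sigma_N=\frac32\Pi$, where $\Pi$ projects on a uniform subspace of dimension $\lfloor\eps N\rfloor$. For small $\eps$ we have $s_0=1/2$, $g_2(s_0)=\infty$ and $1/2<\gamma_\star<2/3$. For small $\eta$ and then small $\eps$, a net argument shows that eventually $\|\Pi\mathbf 1\|\le\eta\sqrt N$, and $\|\Pi w\|\le\|w\|/6$ whenever $\|w\|_0\le36\eta^2N$. Put $w(h)=(3h+3\Pi\mathbf 1-\mathbf 1)_+$. The map $h\mapsto\Pi w(h)$ then preserves the ball of radius $\eta\sqrt N$, so it has a fixed point $h$. Since $M_N^{-1}=I-3\Pi$, the vector $(\mathbf 1-3h-3\Pi\mathbf 1)_+$ solves \eqref{eq:LCP}. It has at least $(1-36\eta^2)N$ survivors, so it differs from $x^\star_N$.
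\end{remark}

\subsection{The GOE and Wishart cases}
In the GOE model, $\Sigma_N=(X+X^\T)/(\kappa\sqrt{2N})$ with $X$ of size $N\times N$. In the Wishart model, $\Sigma_N=X^\T X/(\kappa P)$ with $X$ of size $P\times N$ and $N/P\to c\in(0,\infty)$. In both, $X$ has independent $\mathcal N(0,1)$ entries.

\begin{corollary}\label{cor:gw}
Let Assumption~\ref{ass:r} hold. Set $\kappa_\star=\sqrt2$ in the GOE model and $\kappa_\star=(1+\sqrt{c/2})^2$ in the Wishart model.
\begin{enumerate}
\item If $\kappa>\kappa_\star$, then eventually one equilibrium attracts almost every trajectory, and these equilibria satisfy \eqref{eq:law} almost surely. The equilibrium is globally stable in the GOE model, and in the Wishart model if $\kappa\ge(1-\sqrt c)^2$, which is automatic for $c\le46$.
\item If $0<\kappa<\kappa_\star$, then eventually almost every trajectory is unbounded.
\end{enumerate}
\end{corollary}

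\begin{proof}
Assumptions~\ref{ass:inv} and~\ref{ass:sym} are classical here. We have $\nu(\{0\})=0$, and $g_2(s)=\infty$ when $-s$ lies in the support of the density of $\nu$. This support contains $[-s_0,0)$ in the cases where global stability is claimed.

Let $R$ be the $R$-transform of the limiting spectral law of $\Sigma_N$. It equals $g/\kappa^2$ in the GOE model and $1/(\kappa-cg)$ in the Wishart model. For $s>s_0$ we have $1+s=1/g_1+R(g_1)$, hence $\phi=g_1(1-R(g_1))$. If $s_0=0$ then $\gamma_\star=1$. Otherwise $g_1$ ranges over $(0,\kappa)$, respectively $(0,\kappa/(c+\sqrt c))$, and maximizing gives $\gamma_\star=\kappa^2/4$, respectively $\gamma_\star=(\sqrt\kappa-1)_+^2/c$. Now apply Theorem~\ref{th:sym}.
\end{proof}

\begin{remark}
For any symmetric model and $s>s_0$, the same relation turns \eqref{sys} into
\[
\delta=1-R(\gamma/\delta),\qquad \sigma^2=\frac{R'(\gamma/\delta)}{\delta^2}\,\EE(\sigma Z+\bar r)_+^2 .
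\]
For the GOE and Wishart models these are the systems of \cite{AHMN}, whose parameter $\delta$ is our $\kappa\delta$, respectively our $\delta/(1-\delta)$.
\end{remark}

\section{Proof of Theorem~\ref{th:law}}\label{sec:law}

\subsection{Outline of the proof}

\subsubsection*{Step 1} In Section~\ref{sub:inter} we prove the intersection inequality. It splits an inverse Gram matrix into two quadratic forms, one for each set.

\subsubsection*{Step 2} In Section~\ref{sub:lcp} we apply it to the LCP and sum over the supports.

\subsubsection*{Step 3} In Section~\ref{sub:limit} we show that both quadratic forms have rank one in the limit. They single out the vectors $v_N$ and $u_N$, which play the role of the two messages of vector AMP \cite{RSF}.

\subsubsection*{Step 4} In Section~\ref{sub:uniq} we turn to uniqueness for \eqref{sys} and deduce Corollary~\ref{cor:diss}.

\medskip
We first reduce to deterministic data. Let $O=O_N$ be an independent Haar orthogonal matrix and set $T_N=O^\T M_NO$. By invariance, $O$ is independent of $(T_N,r_N)$, and $M_N=OT_NO^\T$. If events $\mathcal E_N$ eventually satisfy $\PP(\mathcal E_N\mid T_N,r_N)\le N^{-2}$, then almost surely only finitely many occur: apply the Borel-Cantelli lemma to $\mathcal E_N\cap\{\PP(\mathcal E_N\mid T_N,r_N)\le N^{-2}\}$. We may therefore treat $T_N$ and $r_N$ as deterministic. We often drop the index $N$. From now on $c$ and $C$ denote positive constants that may change from line to line.

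If $F$ is $L$-Lipschitz on the orthogonal group for the Hilbert-Schmidt norm, then
\begin{equation}\label{eq:conc}
\EE e^{t(F-\EE F)}\le\exp\big(Ct^2L^2/N+2|t|L\big),\qquad t\in\RR .
\end{equation}
This follows from the logarithmic Sobolev inequality on each of the two components \cite[Chapter~5]{Mec}. The means on the two components differ by at most $2L$, as is seen by multiplying by a reflection.

\subsection{Intersection of randomly rotated sets}\label{sub:inter}
The orthogonal group acts on $\RR^{N\times2}$ by left multiplication. Its orbits are labelled by the Gram matrix $\cQ(p)=p^\T p/N$. For a $2\times2$ matrix $a>0$, put $\|p\|_a^2=\tr(pap^\T)$ and let $d_a$ be the associated distance. For $a=I$ we write $|p|$ and $d$. If $L$ is an $N$-dimensional affine subspace, let $\vol_a$ be the volume on $L$ induced by $d_a$. The \emph{Gaussian area} of $E$ in $L$ is
\[
\m_{L,a}(E)=(2\pi)^{-N/2}\int_{E\cap L}e^{-\|p\|_a^2/2}\,\vol_a(dp).
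\]
This is a probability measure when $0\in L$. If $\cQ(p_1)=\cQ(p_2)$, we write $\PP(\,\cdot\mid Op_1=p_2)$ for the uniform law on the coset $\{O:Op_1=p_2\}$.

\begin{proposition}\label{prop:inter}
For every $\eps>0$ there are $\rho\in(0,\eps)$, $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $Q>0$ be a $2\times2$ matrix, and let $L_1,L_2$ be $N$-dimensional affine subspaces of $\RR^{N\times2}$. Then there is a decomposition $Q^{-1}=a_1+a_2$ with $a_1,a_2>0$ such that, for all sets
\[
E_i\subset\big\{p:\ d_{Q^{-1}}(p,L_i)\le1,\quad(1-\rho)Q\le\cQ(p)\le(1+\rho)Q\big\}
\]
and every Borel set $\cB$ of orthogonal matrices,
\begin{equation}\label{eq:inter}
\PP\big(O\in\cB,\ OE_1\cap E_2\ne\emptyset\big)\le e^{\eps N}\,\varpi\ \m_{L_1,a_1}(E_1^\eps)\ \m_{L_2,a_2}(E_2^\eps)+e^{-cN^2}.
\end{equation}
Here $E_i^\eps=\{p:d_{Q^{-1}}(p,E_i)\le\eps\sqrt N\}$, and $\varpi\le1$ is the supremum of $\PP(\cB\mid Op_1=p_2)$ over $p_i\in E_i^\eps$ with $\cQ(p_1)=\cQ(p_2)$. The decomposition is unchanged if $L_2$ is translated or multiplied on the left by an orthogonal matrix.
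\end{proposition}

Replacing $E_i$ by its closure does not change the right side, so there is no measurability issue. We need a simple fact about averages over orbits. Write $\bar F(p)=\EE F(Op)$, and let $\Sh(Q)=\{p:\|\cQ(p)-Q\|\le N^{-1/4}\}$.

\begin{lemma}\label{lem:shell}
The following holds for large $N$, uniformly for $Q$ in a compact set of positive definite matrices. The Lebesgue volume of $\Sh(Q)$ is $(2\pi e)^N(\det Q)^{N/2}e^{o(N)}$. If $F,H\ge0$ satisfy $F(p)\le\Lambda H(p')$ whenever $p\in\Sh(Q)$ and $|p-p'|\le N^{1/3}$, then $\bar F(p)\le\Lambda\bar H(p')$ for all $p,p'\in\Sh(Q)$.
\end{lemma}

\begin{proof}
A matrix with independent $\mathcal N(0,Q)$ rows lies in $\Sh(Q)$ with probability tending to one, and its density there is $(2\pi e)^{-N}(\det Q)^{-N/2}e^{o(N)}$. This gives the volume. Next let $B=\cQ(p)^{-1/2}\cQ(p')^{1/2}=I+O(N^{-1/4})$. Then $pB$ is in the orbit of $p'$, and $F(Op)\le\Lambda H(OpB)$. Take expectations.
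\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inter}]
By the change of variables $p\mapsto pQ^{-1/2}$ we may assume $Q=I$. Fix $\theta=\min(\eps/10,1/8)$, and let $V_i$ be the linear subspace parallel to $L_i$. All error terms below are uniform in $L_i$ and $E_i$.

\smallskip\noindent\emph{Choice of the decomposition.}
Let $\Delta_i(a)$ be the determinant of the form $\|\cdot\|_a^2$ on $V_i$, in a basis that is orthonormal for $|\cdot|$. On $\{0<a<I\}$, the function
\[
N^{-1}\log\Delta_1(a)+N^{-1}\log\Delta_2(I-a)+\theta\log\det a+\theta\log\det(I-a)
\]
is strictly concave and tends to $-\infty$ at the boundary. Let $a_1$ be its maximizer and $a_2=I-a_1$. This choice has the stated invariance.

Let $\xi_i$ be the centered Gaussian element of $\RR^{N\times2}$ which, for the scalar product given by $a_i$, has variance $1+\theta$ along $V_i$ and variance $\theta$ orthogonally to $V_i$. It is the sum of a standard Gaussian vector of $(V_i,\|\cdot\|_{a_i})$ and an independent matrix with independent $\mathcal N(0,\theta a_i^{-1})$ rows. Differentiating the identity $\int_{V_i}e^{-\|p\|^2_a/2}dp=(2\pi)^{N/2}\Delta_i(a)^{-1/2}$ gives
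\[
\EE\cQ(\xi_i)=N^{-1}\nabla\log\Delta_i(a_i)+\theta a_i^{-1}.
\]
The optimality of $a_1$ thus says that $\EE\cQ(\xi_1)=\EE\cQ(\xi_2)=:Q'$. Since $\tr(a_iQ')=N^{-1}\EE\|\xi_i\|_{a_i}^2=1+2\theta$, we obtain
\begin{equation}\label{eq:Qp}
\tr Q'=2+4\theta,\qquad\theta I\le Q'\le3I,\qquad a_i\ge(\theta/3)I .
\end{equation}

\smallskip\noindent\emph{A lower bound on a Gaussian integral.}
For $t>0$ define
\[
f_{L,a,t}(p)=(2\pi t)^{-N/2}(\det a)^{N/2}\exp\big(-d_a(p,L)^2/2t\big).
\]
The $a$-orthogonal projection on $L$ maps the measure $f_{L,a,t}(p)\,dp$ to $\vol_a$. Put $\vartheta=\theta(1+\theta)$ and
\[
D(O)=\int f_{V_1,a_1,\vartheta}(O^\T p)\,f_{V_2,a_2,\vartheta}(p)\,e^{-\theta|p|^2/2}\,dp .
\]
We claim that
\begin{equation}\label{eq:D}
\PP\big(D(O)<e^{-4\theta N}\big)\le e^{-cN^2}.
\end{equation}
The density of $\xi_i$ is $\psi_i(p)=(2\pi)^{-N/2}f_{V_i,a_i,\vartheta}(p)\exp(-\|p\|_{a_i}^2/(2+2\theta))$. As $a_1+a_2=I$ and $(1+\theta)^{-1}-\theta\ge1-2\theta$,
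\[
\EE D\ge(2\pi)^N\int\bar\psi_1(p)\,\psi_2(p)\,e^{(1-2\theta)|p|^2/2}\,dp .
\]
The covariances of $\xi_1$ and $\xi_2$ are bounded by \eqref{eq:Qp}, so both vectors lie in $\Sh(Q')$ with probability tending to one. Apply Lemma~\ref{lem:shell} with $F=H=\psi_1$ and $\Lambda=e^{o(N)}$, and integrate over $p\in\Sh(Q')$. Since $\det Q'\le(1+2\theta)^2$, this gives $\bar\psi_1\ge e^{-o(N)}(2\pi e(1+2\theta))^{-N}$ on $\Sh(Q')$. On this set $|p|^2=2(1+2\theta)N+o(N)$. Therefore, for large $N$,
\[
N^{-1}\log\EE D\ge-1-\log(1+2\theta)+(1-4\theta^2)-o(1)\ge-3\theta .
\]
On the other hand, up to an additive constant,
\[
\log D=-\tfrac12\log\det\big((O\otimes I_2)H_1(O\otimes I_2)^\T+H_2+\theta I\big),\qquad 0\le H_i\le\vartheta^{-1}I ,
\]
with deterministic $H_i$. This function of $O$ is $C_\theta\sqrt N$-Lipschitz. By \eqref{eq:conc} with $t=1$, we get $\EE\log D\ge-3\theta N-O(\sqrt N)$. Using \eqref{eq:conc} again, with $-t$ a small multiple of $N$, proves \eqref{eq:D}.

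\smallskip\noindent\emph{An intersection forces a large overlap.}
Let $\rho$ be small, and put $\eta=\rho\sqrt\theta/2$ and $t=\eta^2\vartheta$. Define
\[
F_i=f_{L_i,a_i,t}\,\mathbf 1_{E_i^\rho},\qquad J(O)=\int F_1(O^\T p)F_2(p)\,dp .
\]
The integrand of $D$ is a multiple of a centered Gaussian density with covariance at most $\theta^{-1}I$. At least half of its mass thus lies in $\{|p|\le2\sqrt{N/\theta}\}$. Rescaling by $\eta$ gives
\[
\int_{|h|\le\rho\sqrt N}f_{V_1,a_1,t}(O^\T h)\,f_{V_2,a_2,t}(h)\,dh\ge D(O)/2 .
\]
Suppose that $p_0\in OE_1\cap E_2$ and $|h|\le\rho\sqrt N$. Then $d_{a_2}(p_0+h,L_2)\le d_{a_2}(h,V_2)+1$, so $F_2(p_0+h)\ge e^{-O(\sqrt N)}f_{V_2,a_2,t}(h)$. The same holds for $F_1$ at $O^\T(p_0+h)$. Hence, outside the event in \eqref{eq:D}, an intersection forces $J(O)\ge e^{-5\theta N}$. By Markov's inequality and by conditioning on $O^\T p$, the left side of \eqref{eq:inter} is at most
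\begin{equation}\label{eq:markov}
e^{5\theta N}\,\varpi\int\bar F_1(p)F_2(p)\,dp+e^{-cN^2}.
\end{equation}

\smallskip\noindent\emph{The mean overlap.}
If $F_2(p)\ne0$ then $\cQ(p)=I+O(\rho)$. Apply Lemma~\ref{lem:shell} on $\Sh(\cQ(p))$ with $F=F_1$ and $H=f_{L_1,a_1,t}\mathbf 1_{E_1^{2\rho}}$, and integrate over $p'$. We get $\bar F_1(p)\le e^{C\rho N}(2\pi e)^{-N}\int H$.

By \eqref{eq:Qp}, the $a_i$-orthogonal projection on $L_i$ sends $E_i^{2\rho}$ into $E_i^{\rho'}$, where $\rho'=8\rho/\sqrt\theta$. On $E_i^{\rho'}$ we have $\|p\|_{a_i}^2\le N(\tr a_i+C\rho')$. Thus $\int H$ (for $i=1$) and $\int F_2$ (for $i=2$) are at most
\[
\vol_{a_i}(L_i\cap E_i^{\rho'})\le(2\pi)^{N/2}e^{N\tr a_i/2+C\rho'N}\,\m_{L_i,a_i}(E_i^{\rho'}).
\]
Since $\tr a_1+\tr a_2=2$, the powers of $2\pi e$ cancel in \eqref{eq:markov}. The remaining factor is $e^{(5\theta+C\rho')N}$. Taking $\rho$ small enough proves \eqref{eq:inter}.
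\end{proof}

\subsection{Application to the LCP}\label{sub:lcp}
We write $p=(x,y)$ for the two columns of $p$. Let $T$ be any $N\times N$ matrix, $M=OTO^\T$, and let $r\succcurlyeq0$ be non-zero. For $S\subset[N]$ and $\lambda\ge0$, set
\begin{gather*}
L_T=\{(h,Th):h\in\RR^N\},\qquad L_{S,\lambda}=\{(x,y):x_{S^c}=0,\ y_S=\lambda r_S\},\\
\cC_{S,\lambda}=\{(x,y)\in L_{S,\lambda}:x\succcurlyeq0,\ y\succcurlyeq\lambda r\}.
\end{gather*}
A vector $x$ solves the LCP with growth rates $\lambda r$ exactly when $(x,Mx)\in\cC_{S,\lambda}$ for some $S$. Given a compact set $\cK$ of positive definite $2\times2$ matrices, call $p$ an \emph{$S$-solution} if $\cQ(p)\in\cK$ and $p\in OL_T\cap\cC_{S,\lambda}$ for some $\lambda\ge0$.

We parametrize two positive definite $2\times2$ matrices $a$ and $b$ by
\[
\ell=\frac{(a_{12},a_{22})^\T}{\sqrt{a_{22}}},\quad\ell'=\Big(\sqrt{\frac{\det a}{a_{22}}},0\Big)^\T,\qquad\alpha=\sqrt{b_{11}},\quad\beta=\sqrt{b_{22}},\quad\zeta=b_{12}+\alpha\beta>0,
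\]
so that
\begin{equation}\label{eq:ab}
\|p\|_a^2=\|p\ell\|^2+\|p\ell'\|^2,\qquad\|p\|_b^2=\|\alpha x-\beta y\|^2+2\zeta\,x^\T y .
\end{equation}

\begin{proposition}\label{prop:lcp}
Let $\eps>0$. There are $c>0$ and $N_0$, depending only on $\eps$ and $\cK$, such that the following holds for $N\ge N_0$.
\begin{enumerate}
\item Let $\cU,\cV\subset\RR^N$ have $\GG$-measure at least $1/2$. With probability at least $1-e^{-cN}$, for every $S$ and every $S$-solution $p=(x,y)$, there are $a,b>0$ with $\|a+b-\cQ(p)^{-1}\|\le\eps$ and
\begin{equation}\label{eq:three}
d(\alpha x-\beta y,\cV)\le\eps\sqrt N,\qquad\zeta\,x^\T y\le\eps N,\qquad d(O^\T p\ell,\cU)\le\|p\ell'\|+\eps\sqrt N .
\end{equation}
\item For each $S$, let $\cR_S\subset\RR^{N\times2}$ and let $\cB_S$ be an event. Suppose that $\PP(\cB_S\mid Op_1=p_2)\le e^{-\eps N}$ whenever $\cQ(p_1)=\cQ(p_2)$, $d(p_1,L_T)\le\eps\sqrt N$ and $d(p_2,\cR_S)\le\eps\sqrt N$. Then with probability at least $1-e^{-cN}$, there is no $S$ for which $\cB_S$ occurs and $\cR_S$ contains an $S$-solution.
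\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $\|r\|=\sqrt N$. Since $y\succcurlyeq\lambda r\succcurlyeq0$, only values $\lambda\le C$ matter; in this proof $C$ depends on $\cK$ alone. We use Proposition~\ref{prop:inter} with a parameter $\eps_1$ much smaller than $\eps$.

Cover $\cK$ by finitely many windows $[(1-\rho)Q,(1+\rho)Q]$ with $Q\in\cK$. Fix a window, a size $k$, and a point $\lambda_0$ of the grid $N^{-1}\mathbb Z\cap[0,C]$. There are $O(N^2)$ such choices, so it is enough to treat one. Let $E_T$ be the set of points of $L_T$ with Gram matrix in the window. For $|S|=k$, let $E_S$ be the corresponding part of $\bigcup_{|\lambda-\lambda_0|\le1/N}\cC_{S,\lambda}$. Its points are within $CN^{-1/2}$ of $\cC_{S,\lambda_0}$. Proposition~\ref{prop:inter} applies to $L_T$ and $L_{S,\lambda_0}$. By invariance under permutations, it gives the same decomposition $Q^{-1}=a+b$ for all $S$ of size $k$.

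\smallskip\noindent\emph{The area of the orthants.}
Let $v=\alpha x-\beta y$. On the linear subspace parallel to $L_{S,\lambda_0}$ we have $x^\T y=0$. By \eqref{eq:ab}, the map $p\mapsto v$ is therefore an isometry from $(L_{S,\lambda_0},d_b)$ onto $\RR^N$, and it carries $\m_S:=\m_{L_{S,\lambda_0},b}$ to
\begin{equation}\label{eq:weight}
e^{-\zeta x^\T y}\,\GG(dv).
\end{equation}
On $\cC_{S,\lambda_0}$ we have $x^\T y=\lambda_0x^\T r\ge0$, and $z=v+\beta\lambda_0r$ lies in the orthant $\mathcal O_S=\{z_S\succcurlyeq0,\ -z_{S^c}\succcurlyeq0\}$. On $E_S^{\eps_1}$ we thus have $\zeta x^\T y\ge-C\eps_1N$ and $d(z,\mathcal O_S)^2\le C\eps_1^2N$. For a given $v$, the number of sets $S$ satisfying the last inequality is at most
\[
\sum_Se^{C\eps_1N-d(z,\mathcal O_S)^2/\eps_1}=e^{C\eps_1N}\prod_{i=1}^N\big(1+e^{-z_i^2/\eps_1}\big).
\]
Under $\GG$ the factors are independent, and each has second moment at most $1+3\sqrt{\eps_1}$. By the Cauchy-Schwarz inequality, for every Borel set $A\subset\RR^N$,
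\begin{equation}\label{eq:sum}
\sum_{|S|=k}\m_S\big(E_S^{\eps_1}\cap\{v\in A\}\big)\le e^{C\sqrt{\eps_1}N}\,\GG(A)^{1/2}.
\end{equation}

Now sum \eqref{eq:inter} over $S$. The measure $\m_{L_T,a}$ has mass one, and the terms $e^{-cN^2}$ have a negligible sum. Taking $E_1=E_T$, $E_2=E_S\cap\cR_S$ and $A=\RR^N$, we have $\varpi\le e^{-\eps N}$, and (ii) follows for small $\eps_1$.

For the first inequality in \eqref{eq:three}, take for $E_2$ the part of $E_S$ where it fails. Its neighborhood lies in $\{v\in A\}$ with $A=\{d(\cdot,\cV)\ge\eps\sqrt N/2\}$, and $\GG(A)\le e^{-\eps^2N/8}$ by Gaussian concentration. For the second, proceed likewise. On the neighborhood of the set where it fails, the weight in \eqref{eq:weight} is at most $e^{-\eps N/2}$, and \eqref{eq:sum} improves by this factor.

\smallskip\noindent\emph{The area of the graph.}
Let $p_1$ have law $\m_{L_T,a}$. By \eqref{eq:ab}, $(u,u')=(p_1\ell,p_1\ell')$ is a standard Gaussian vector of an $N$-dimensional subspace of $\RR^{2N}$. So $u$ has covariance $\Gamma\le I$, and $\EE\|u'\|^2=N-\tr\Gamma$. Adding to $u$ an independent $\mathcal N(0,I-\Gamma)$ vector produces a vector of law $\GG$, whose mean distance to $\cU$ is at most $2$. Since $\operatorname{Var}\|u'\|\le1$,
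\[
\EE\,d(u,\cU)\le2+\sqrt{N-\tr\Gamma}\le3+\EE\|u'\| .
\]
The function $d(u,\cU)-\|u'\|$ is $\sqrt2$-Lipschitz. It therefore exceeds $\eps\sqrt N/2$ with probability at most $e^{-\eps^2N/20}$ for large $N$. Take for $E_1$ the part of $E_T$ where it exceeds $\eps\sqrt N$, take $E_2=E_S$, and use \eqref{eq:sum} with $A=\RR^N$. As $p_1=O^\T p$ at an intersection, this proves the third inequality.
\end{proof}

\subsection{Passing to the limit}\label{sub:limit}
Let $\cV_N$ be the set of $h$ for which the Wasserstein distance from $\mu^{r_N,h}$ to $\cL(\bar r,Z)$ is at most its median under $\GG$. This median tends to zero by the law of large numbers. Let $\cU_N$ be the set of $h$ such that $|h^\T Wh-\tr W|\le\|W\|N^{3/4}$ for every word $W$ in $T,T^\T$ of length at most $\log\log N$, including $W=I$. By Chebyshev's inequality, $\GG(\cU_N)\to1$.

Almost surely, for each integer $m$, the conclusion of Proposition~\ref{prop:lcp}-(i) holds for large $N$ with these sets, $\eps=1/m$ and $\cK=\{m^{-1}I\le Q\le mI\}$. By concentration on the sphere and Assumption~\ref{ass:inv}, we also have almost surely
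\begin{equation}\label{eq:noteig}
\liminf_N\ \min_{t\in\RR}\frac{\|(M-t)r\|^2}{\|r\|^2}=\liminf_N\big(\tau(M^\T M)-\tau(M)^2\big)>0 .
\end{equation}
We work on this event. Let $x_N\in\cS_N$ satisfy $\|x_N\|=O(\|Mx_N\|)$. Since $\|Mx_N\|\ge\|r\|$, this includes the case $\|x_N\|=O(\sqrt N)$. For the same reason, $\lambda_N=\sqrt N/\|x_N\|$ is bounded. Put
\[
p_N=(\tilde x,\tilde y)=\lambda_N(x_N,Mx_N),\qquad\tilde w=\tilde y-\lambda_Nr\succcurlyeq0 .
\]

\subsubsection*{The Gram matrix does not degenerate}
The matrices $\cQ(p_N)$ are bounded. If they had a singular limit point, then along a subsequence $\|\tilde y-t_N\tilde x\|=o(\sqrt N)$, with $|t_N|$ bounded and bounded away from zero. Since $\tilde x^\T\tilde w=0$ and $r^\T\tilde w\ge0$, we have $\|\lambda_Nr-t_N\tilde x\|\le\|\tilde y-t_N\tilde x\|$. It would follow that $\|(M-t_N)r\|=o(\|r\|)$, contradicting \eqref{eq:noteig}.

So \eqref{eq:three} holds for $p_N$, with some $a_N,b_N$ and some $\eps_N\to0$. From any subsequence we can extract a further one along which $\lambda_N$, $\cQ(p_N)$, $a_N$ and $b_N$ converge, to $\lambda\ge0$, $Q>0$, and $a,b\ge0$ with $a+b=Q^{-1}$. Let $\alpha,\beta,\zeta$ be the parameters of $b$.

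\subsubsection*{The abundances}
By the first inequality in \eqref{eq:three}, $\mu^{r,\alpha\tilde x-\beta\tilde y}\to\cL(\bar r,Z)$ in $\cP_2$. As $\tilde x,\tilde y\succcurlyeq0$ and $Z$ takes both signs, $\alpha>0$ and $\beta>0$. The vector $\alpha\tilde x-\beta\tilde w$ has the atomless limiting law $\cL(Z+\beta\lambda\bar r)$, and its positive part is $\alpha\tilde x$. Hence
\[
\|x_N\|_0/N\to\PP(Z+\beta\lambda\bar r>0)\ge1/2 ,
\]
which proves \eqref{eq:half}.

From now on $\|x_N\|=O(\sqrt N)$, so that $\lambda>0$. Set $\sigma=1/(\beta\lambda)$, and choose $s$ so that $\delta=\alpha/\beta$ in \eqref{eq:param}. Since $x_N=(r+v_N)_+/\delta$, we obtain (i).

\subsubsection*{The vector $u_N$}
We have $s+\delta=\delta/\gamma$, so $u_N=(\delta/\gamma)x_N-v_N$. Gaussian integration by parts gives $\EE Z(Z+\bar r/\sigma)_+=\gamma$, and therefore $q>\gamma$. From (i), $\|u_N\|^2/N\to\sigma^2(q/\gamma^2-1)>0$, and
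\begin{equation}\label{eq:moments}
\frac{u_N^\T v_N}{N}\to0,\qquad\frac{u_N^\T x_N}{\|u_N\|^2}\to\frac\gamma\delta,\qquad\frac{\|x_N\|^2}{\|u_N\|^2}\to\frac{\gamma^2}{\delta^2}\,\frac{q}{q-\gamma^2}.
\end{equation}
Moreover $Q_{12}=\lambda^2\lim x_N^\T r/N>0$, so the second inequality in \eqref{eq:three} forces $\zeta=0$. Thus $b=ff^\T$ with $f=(\alpha,-\beta)^\T$, and $f^\T Qf=\EE Z^2=1$. Consequently $a=Q^{-1}-ff^\T$ has rank one, with kernel spanned by $Qf$. By the first limit in \eqref{eq:moments}, $(s,1)^\T$ is orthogonal to $Qf$, so it spans the range of $a$.

It follows that $\ell'_N\to0$ and that $\ell_N$ tends to a positive multiple of $(s,1)^\T$. By the third inequality in \eqref{eq:three}, a fixed multiple of $O^\T u_N$ lies within $o(\sqrt N)$ of $\cU_N$. This proves (ii).

Finally, let $B=M+s$. If $\|B^{-1}\|$ stays bounded, then $G_N=(B^\T B)^{-1}B^\T$ can be approximated in norm, uniformly in $N$, by polynomials in $M$ and $M^\T$. So (ii) extends to $G_N$ and $G_N^\T G_N$. As $x_N=G_Nu_N$, the last two limits in \eqref{eq:moments} are $g_1(s)$ and $g_2(s)$. This is \eqref{sys}, and Theorem~\ref{th:law} is proved.\qed

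\subsection{Uniqueness of the solution of system \eqref{sys}}\label{sub:uniq}

\begin{lemma}\label{lem:sys}
\begin{enumerate}
\item Under the hypotheses of Corollary~\ref{cor:diss}, \eqref{sys} has at most one solution.
\item Under Assumptions~\ref{ass:r}--\ref{ass:sym}, there is at most one weak solution with $s\ge s_0$. A weak solution with $s>s_0$ has $\phi'(s)<0$. A weak solution with $s<s_0$ has $\gamma>\gamma_\star$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:sys}.

\begin{proof}[Proof of Corollary~\ref{cor:diss}]
When $M+M^\T>0$, the LCP has a unique solution $x_N$, and it is globally stable \cite[Section~3.2]{Tak}. From $x_N^\T Mx_N=x_N^\T r$ we get $\|x_N\|=O(\sqrt N)$. Also $\|(M+s)^{-1}\|\le1/s$. By Theorem~\ref{th:law}, every subsequence has a further subsequence satisfying \eqref{eq:law} for a solution of \eqref{sys}. Lemma~\ref{lem:sys}-(i) completes the proof.
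\end{proof}

\section{Proof of Theorem~\ref{th:sym}}\label{sec:sym}

\subsection{Outline of the proof}

\subsubsection*{Step 1} In Section~\ref{sub:sub} we relate $\gamma_\star$ to principal submatrices. For $\gamma_\star>1/2$, we deduce that $M$ is positive on the orthant, so that Theorem~\ref{th:law} applies to all equilibria.

\subsubsection*{Step 2} In Section~\ref{sub:index} we identify the law of the equilibria of index at most one.

\subsubsection*{Step 3} In Section~\ref{sub:strict} we show that they are strictly stable when $s>s_0$. In particular, none has index one.

\subsubsection*{Step 4} In Section~\ref{sub:dyn} we conclude, using the fact that two basins of attraction cannot be separated by a set of codimension two.

\subsection{Principal submatrices and positivity on the orthant}\label{sub:sub}
The next two lemmas are proved in Appendices~\ref{app:pos} and~\ref{app:neg}.

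\begin{lemma}\label{lem:pos}
Let $s_1>s_0$, $0<\gamma_1<\phi(s_1)$ and $0\le\delta_1<\phi(s_1)/g_1(s_1)$. There are $c_1>0$ and $n_0$ such that the following holds for $n\ge n_0$. Let $B$ be a symmetric, orthogonally invariant $n\times n$ matrix with deterministic spectrum. Assume that $\lambda_{\min}(B)\ge-s_0-c_1$ and that the spectral measure of $B$ is within L\'evy distance $c_1$ of $\nu$. Fix a subspace $F$ of dimension at most $\gamma_1n$ and a unit vector $\xi\in F$. Then, with probability at least $1-e^{-c_1n}$,
\[
h^\T Bh\ge\delta_1(\xi^\T h)^2+c_1\|h\|^2\qquad\text{for all }h\in F .
\]
\end{lemma}

\begin{lemma}\label{lem:neg}
Suppose $s_0>0$ and $\gamma_\star<\gamma_1<1$. Eventually, every $M_S$ with $|S|\ge\gamma_1N$ has at least two negative eigenvalues.
\end{lemma}

The value $1/2$ now enters through a count of sign patterns, an idea that goes back to Wendel \cite{Wen} and was used for LV systems in \cite{Ser}.

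\begin{lemma}\label{lem:copos}
If $\gamma_\star>1/2$, there is $c>0$ such that eventually $x^\T Mx\ge c\|x\|^2$ for all $x\succcurlyeq0$.
\end{lemma}

\begin{proof}
Take $c_1$ from Lemma~\ref{lem:pos}, with $1/2<\gamma_1<\phi(s_1)$ and $\delta_1=0$. After changing $T$ by at most $1/N$ in norm, we may assume that its spectrum is simple. Almost surely, all eigenvectors of $M$ then have full support.

Let $x$ minimize $x^\T Mx$ among non-negative unit vectors, with support $S$ as small as possible. Local minima of a Rayleigh quotient are global, so $x$ is an eigenvector of $M_S$ for its least eigenvalue. This eigenvalue is simple, since otherwise we could move in its eigenspace until a coordinate vanishes. Optimality also gives $(Mx)_{S^c}\succcurlyeq0$.

Now fix $S$, and let $\mathcal A_S$ be the event that $\lambda_{\min}(M_S)$ is simple and less than $c_1$. On $\mathcal A_S$, let $\pm h\in\RR^S$ be the unit eigenvectors and put $y=h+(Mh)_{S^c}$. If $S\ne[N]$, then $(Mh)_{S^c}\ne0$, because $h$ is not an eigenvector of $M$. By invariance under rotations of $\RR^S$ and of $\RR^{S^c}$, almost surely no coordinate of $y$ vanishes. Conjugating $M$ by a diagonal sign matrix preserves $\mathcal A_S$ and multiplies $\pm y$ by that matrix. So all coordinates of $y$ have the same sign with conditional probability $2^{1-N}$. Therefore
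\[
\PP\Big(\min_{x\succcurlyeq0,\ \|x\|=1}x^\T Mx<c_1\Big)\le2^{1-N}\sum_S\PP(\mathcal A_S)\le2\,\PP\big(\mathrm{Bin}(N,1/2)>\gamma_1N\big)+2e^{-c_1N},
\]
which is exponentially small.
\end{proof}

This proof uses only invariance and Assumption~\ref{ass:sym}. We shall also apply it to $M^2$.

\subsection{Equilibria of index at most one}\label{sub:index}
Suppose $\gamma_\star>1/2$. By Lemma~\ref{lem:copos}, eventually all $x\in\cS_N$ satisfy $\|x\|\le\|r\|/c$, and the function
\[
H(x)=r^\T x-\tfrac12x^\T Mx
\]
attains its maximum on $\RR_+^N$. A maximizer belongs to $\cS_N^0$.

Take any sequence $x_N\in\cS_N$, and a subsequence and a pair $(s,\sigma)$ as in Theorem~\ref{th:law}. Extracting again, the spectral measure of $M$ at the vector $x_N/\|u_N\|$ converges to a finite measure $\pi$ on $[-s_0,K]$. Theorem~\ref{th:law}-(ii) says that $(t+s)^2\pi(dt)=\nu(dt)$. With \eqref{eq:moments}, this yields
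\[
g_2(s)=\pi(\RR\setminus\{-s\})\le\pi(\RR)=\frac{\gamma^2}{\delta^2}\frac{q}{q-\gamma^2},\qquad g_1(s)=\int(t+s)\,\pi(dt)=\frac\gamma\delta .
\]
The inequality is an equality if $s>s_0$. Thus $(s,\sigma)$ is a weak solution.

If $s<s_0$, then $\gamma>\gamma_\star$ by Lemma~\ref{lem:sys}. Lemma~\ref{lem:neg}, used for all rational $\gamma_1$, then shows that $x_N$ has index at least two for large $N$. So the parameters of a sequence of index at most one satisfy $s\ge s_0$. Since $\cS_N^0\ne\emptyset$, a weak solution with $s\ge s_0$ exists, and it is unique by Lemma~\ref{lem:sys}. From now on $(s,\sigma)$ denotes this solution. We have proved:

\begin{lemma}\label{lem:index}
Suppose $\gamma_\star>1/2$. With probability one, every sequence $x_N\in\cS_N$ of index at most one satisfies Theorem~\ref{th:law}-(i) with this pair $(s,\sigma)$, without extraction. If $g_2=\infty$ on $(0,s_0]$, the same holds for every sequence $x_N\in\cS_N$.
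\end{lemma}

\subsection{Strict stability}\label{sub:strict}
For $x\in\cS_N$, let $S(x)=\{i:w_i=0\}\supset\supp x$. Call $x$ \emph{strict} if $M_{S(x)}>0$. Lemma~\ref{lem:pos} does not apply directly to $S(x)$, because this set depends on $M$.

\begin{proposition}\label{prop:strict}
Suppose $\gamma_\star>1/2$ and $s>s_0$. Eventually, every $x\in\cS_N$ of index at most one is strict. If $g_2=\infty$ on $(0,s_0]$, then eventually every $x\in\cS_N$ is strict.
\end{proposition}

\begin{proof}
With $\varphi$ the standard Gaussian density, put
\begin{equation}\label{eq:g0}
\gamma_0=\EE\big[Z^2\mathbf 1_{\{\sigma Z+\bar r>0\}}\big]=\gamma-\EE\big[(\bar r/\sigma)\varphi(\bar r/\sigma)\big]<\gamma .
\end{equation}
Since $(s+\delta)\gamma=\delta$, we can choose $\delta_1$ with $(s+\delta)\gamma_0<\delta_1<\delta$. We have $\phi(s)=\gamma$, $\phi'(s)<0$ and $\phi(s)/g_1(s)=\delta$. Lemma~\ref{lem:pos} therefore applies with this $\delta_1$, some $s_1$ slightly below $s$, and some $\gamma_1>\gamma$. Let $c_1$ be the resulting constant, and let $\eta>0$ be small in terms of all these quantities.

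For $p=(x,y)$, write $u=y+sx$ and $v=\delta x-y$. Let $Q_\star>0$ be the second moment matrix of $(X,\delta X-\sigma Z)$, where $X=(\sigma Z+\bar r)_+/\delta$. If $|S|\le(\gamma+\eta)N$, set
\[
\cR_S=\big\{p:\ \|\cQ(p)-Q_\star\|\le\eta,\quad\|v_S\|^2\le(\gamma_0+\eta)\|v\|^2\big\},
\]
and otherwise set $\cR_S=\emptyset$. At an equilibrium, $S(x)=\{i:r_i+v_i\ge0\}$. By Lemma~\ref{lem:index}, eventually all the equilibria in the statement satisfy $(x,Mx)\in\cR_{S(x)}$. By Proposition~\ref{prop:lcp}-(ii), it thus suffices to prove
\begin{equation}\label{eq:cond}
\PP(M_S>0\mid Op_1=p_2)\ge1-e^{-c_1(N-2)}
\end{equation}
when $p_1$ and $p_2=(x,y)$ are within $\eta\sqrt N$ of $L_T$ and $\cR_S$ respectively.

Write $p_1=(x_1,y_1)$. Since $\|Tx_1-y_1\|=O(\eta)\|x_1\|$, there is a symmetric $T'$ with $T'x_1=y_1$ and $\|T'-T\|=O(\eta)$. Under the conditional law, $M'=OT'O^\T$ satisfies $(M'+s)x=u$, and $G=(M'+s)^{-1}>0$. Let $E=\{x,y\}^\perp$, let $G_E$ be the compression of $G$ to $E$, and put $B=G_E^{-1}-s$. Then $B$ is orthogonally invariant on $E$ with deterministic spectrum. By interlacing, it satisfies the spectral hypotheses of Lemma~\ref{lem:pos}.

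Decompose any vector as $h=h_E+h_0$ with $h_E\in E$ and $h_0\in\operatorname{span}(x,y)$. The vector $h'=h-(u^\T h/u^\T x)x$ is orthogonal to $u$ and has the same projection on $E$. Hence
\begin{align}
h^\T(M'+s)h&=\frac{(u^\T h)^2}{u^\T x}+h'^\T G^{-1}h'\notag\\
&\ge\frac{(u^\T h)^2}{u^\T x}+\sup_{f\in E}\big(2f^\T h_E-f^\T Gf\big)=\frac{(u^\T h)^2}{u^\T x}+h_E^\T(B+s)h_E .\label{eq:schur}
\end{align}
As in \eqref{eq:moments}, the vectors $u$ and $v$ are orthogonal up to an angle $O(\eta)$, and $\|u\|^2/u^\T x=s+\delta+O(\eta)$. They span the same plane as $x$ and $y$. So \eqref{eq:schur} gives
\begin{equation}\label{eq:lower}
h^\T Mh\ge h_E^\T Bh_E+\delta\|h_0\|^2-(s+\delta)\frac{(v^\T h)^2}{\|v\|^2}-C\eta\|h\|^2 .
\end{equation}

Let $F\subset E$ be a subspace of dimension $\lfloor\gamma_1(N-2)\rfloor$ containing the projection of $\RR^S$ on $E$. Let $\xi\in F$ be a unit vector such that $v_S\in\operatorname{span}(x,y,\xi)$. Both depend only on $p_2$ and $S$. For $h\in\RR^S$,
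\[
(v^\T h)^2=(v_S^\T h)^2\le\|v_S\|^2\big(\|h_0\|^2+(\xi^\T h)^2\big),
\]
and $(s+\delta)\|v_S\|^2\le\delta_1\|v\|^2$ for small $\eta$. On the event of Lemma~\ref{lem:pos}, \eqref{eq:lower} becomes
\[
h^\T Mh\ge c_1\|h_E\|^2+(\delta-\delta_1)\|h_0\|^2-C\eta\|h\|^2\qquad(h\in\RR^S).
\]
The right side is positive definite for small $\eta$. This proves \eqref{eq:cond}.
\end{proof}

\subsection{From the equilibria to the dynamics}\label{sub:dyn}
The following lemma is deterministic. Part (ii) is the standard argument for the avoidance of saddle points, as in \cite{Lee}.

\begin{lemma}\label{lem:dyn}
Let $M$ be symmetric.
\begin{enumerate}
\item The function $H$ is non-decreasing along trajectories, and every bounded trajectory converges to a point of $\cS_N$.
\item The initial conditions of the trajectories that converge to an equilibrium of index at least $j$ lie in a countable union of $C^1$ submanifolds of codimension at least $j$.
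\item A strict equilibrium is Lyapunov stable, and its basin in $(0,\infty)^N$ is open and non-empty.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the variables $\xi_i=2\sqrt{x_i}$, \eqref{eq:LV} is the ascending gradient flow of the polynomial $H(\xi\odot\xi/4)$. Bounded trajectories of such a flow converge \cite{Loj}. If the limit had $w_i<0$, then $x_i(t)$ would grow exponentially, so the limit lies in $\cS_N$.

(ii) At an equilibrium with support $S$, the Jacobian is block triangular, with a diagonal block $-\operatorname{diag}(x_i)_{i\in S}\,M_S$. By Sylvester's law of inertia, it has at least $j$ positive eigenvalues. The center-stable manifold theorem \cite[Theorem~III.7]{Shu} gives an open neighborhood $U$ and a $C^1$ submanifold of codimension at least $j$ that contains every point whose forward orbit stays in $U$. Countably many such neighborhoods cover the equilibria of index at least $j$. Take the preimages of the corresponding submanifolds under the flow at integer times.

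(iii) We have $H(x+h)-H(x)=-w^\T h-\frac12h^\T Mh$. Since $w_i>0$ off $S(x)$ and $M_{S(x)}>0$, the point $x$ is a strict local maximum of $H$ on $\RR^N_+$. It is therefore Lyapunov stable. If $x'\in\cS_N$ is close to $x$, then $x'\in\RR^{S(x)}$ and
\[
(x'-x)^\T M(x'-x)=(x'-x)^\T(w'-w)\le0,
\]
so $x'=x$. By (i), all trajectories starting near $x$ converge to $x$. Continuity of the flow shows that the basin is open.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th:sym}]
(i) By Lemma~\ref{lem:copos}, the superlevel sets of $H$ in $\RR_+^N$ are eventually bounded. By Lemma~\ref{lem:dyn}, every trajectory converges, and almost every limit has index zero. The remaining claims were proved in Section~\ref{sub:index}.

(ii) By Proposition~\ref{prop:strict}, eventually every element of $\cS_N$ is strict or has index at least two. Thus $(0,\infty)^N$ is the disjoint union of the open basins of the strict equilibria and of a set $\mathcal Z$ contained in countably many submanifolds of codimension at least two. Suppose there were two basins, and fix a point in the first. The union of the lines through this point that meet $\mathcal Z$ has Lebesgue measure zero. Some segment therefore joins the point to the second basin and avoids $\mathcal Z$. This contradicts the connectedness of the segment. Hence $\cS_N^0$ is a single strict equilibrium. If $g_2=\infty$ on $(0,s_0]$, all elements of $\cS_N$ are strict, so $\cS_N=\{x_N^\star\}$ and every trajectory converges to $x_N^\star$.

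(iii) Here $s_0>0$, since otherwise $\gamma_\star=1-\nu(\{0\})>1/2$. The matrix $M^2$ is invariant and positive semidefinite, and for its limiting spectrum the quantity \eqref{eq:gstar} equals $1-\nu(\{0\})>1/2$. By Lemma~\ref{lem:copos} applied to $M^2$, eventually $\|Mx\|\ge c\|x\|$ for all $x\succcurlyeq0$. So \eqref{eq:half} applies to all equilibria, however large. Choose $\gamma_1\in(\gamma_\star,1/2)$. Eventually every $x\in\cS_N$ has $\|x\|_0\ge\gamma_1N$, and hence has positive index by Lemma~\ref{lem:neg}. By Lemma~\ref{lem:dyn}, the bounded trajectories start from a null set.
\end{proof}

\appendix
\section{Remaining proofs}

\subsection{Proof of Lemma~\ref{lem:sys}}\label{app:sys}
We treat the two settings together. In (i) we put $s_0=0$, compute with $M=M_N$, and pass to the limit in the resulting inequalities. In (ii), $M$ is multiplication by $t$ and $\tau$ is integration against $\nu$. Put $G_s=(M+s)^{-1}$ and $X_s=I-sG_s$. Then
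\[
\phi(s)=\tau(X_s),\qquad V(s):=s^2\big(g_2(s)-g_1(s)^2\big)=\tau\big((X_s-\phi(s))^\T(X_s-\phi(s))\big).
\]

\subsubsection*{Two monotonicity properties}
First, $g_1^2/g_2$ is non-decreasing on $(s_0,\infty)$. Indeed, with $G=G_s$ and $Y=(G+G^\T)/2>0$, we have $g_1'=-\tau(G^2)$ and $g_2'=-2\tau(G^\T YG)$. By the Cauchy-Schwarz inequality,
\[
\tau(G^\T YG)\,g_1\ge\tau(YG)^2=\tfrac14\big(g_2+\tau(G^2)\big)^2\ge g_2\,\tau(G^2),
\]
which is the claim. In (ii) it extends to $s_0$ by monotone convergence if $g_2(s_0)<\infty$.

Second, as functions of $\varrho=1/\sigma$, $\gamma$ is strictly increasing and $\gamma^2/q$ is strictly decreasing. Indeed, with $\gamma_0$ as in \eqref{eq:g0}, $\varrho\,\partial_\varrho\gamma=\gamma-\gamma_0>0$ and $\varrho\,\partial_\varrho q=2(q-\gamma)$. Hence
\[
\varrho\,\partial_\varrho\log(\gamma^2/q)=2(\gamma/q-\gamma_0/\gamma)<0,
\]
because $\gamma^2=\big(\EE Z(Z+\varrho\bar r)_+\big)^2<\gamma_0q$.

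\subsubsection*{Comparison of two values of $s$}
At a solution or a weak solution, $q>\gamma$ gives $g_1^2/g_2>1-\gamma=sg_1$. Therefore
\begin{equation}\label{eq:stab}
sg_2(s)<g_1(s),\qquad\text{that is,}\qquad V(s)<\gamma(1-\gamma).
\end{equation}
In (ii), $\phi'=sg_2-g_1$ on $(s_0,\infty)$, so a weak solution with $s>s_0$ has $\phi'(s)<0$.

Let $(s,\sigma)$ be a solution or a weak solution. Let $s_1>s$ satisfy $\gamma_1:=\phi(s_1)\in(0,1)$ and $V(s_1)\le\gamma_1(1-\gamma_1)$. With $J=\tau(MG_sG_{s_1})$ we have
\[
\tau(X_s-X_{s_1})=(s_1-s)J,\qquad\tau(X_s+X_{s_1}-2X_sX_{s_1})=(s_1+s)J .
\]
The Cauchy-Schwarz inequality gives $\tau(X_sX_{s_1})\le\phi(s)\phi(s_1)+\sqrt{V(s)V(s_1)}$. Hence
\begin{align}
\frac{s_1+s}{s_1-s}\,(\gamma-\gamma_1)&\ge\gamma(1-\gamma_1)+\gamma_1(1-\gamma)-2\sqrt{V(s)V(s_1)}\notag\\
&\ge2\sqrt{\gamma_1(1-\gamma_1)}\,\Big(\sqrt{\gamma(1-\gamma)}-\sqrt{V(s)}\Big)>0 .\label{eq:compare}
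\end{align}

\subsubsection*{Conclusion}
The value of $s$ determines $\gamma$, and then $\sigma$. Suppose there were two solutions or weak solutions, with $s_0\le s<s_1$. By \eqref{eq:stab} and \eqref{eq:compare}, $\gamma>\gamma_1$. By the two monotonicity properties, the left side of \eqref{sys-b} is strictly smaller at the first than at the second, where it equals $1$. This contradiction proves uniqueness.

Finally, consider a weak solution with $s<s_0$. As $\gamma>1/2$, we may assume $\gamma_\star>1/2$. Also $\gamma_\star\le\nu((0,\infty))<1$. For $0<\gamma_1<\gamma_\star$, let $s_1>s_0$ be the largest root of $\phi=\gamma_1$, which exists because $\phi$ vanishes at infinity. Then $\phi'(s_1)\le0$, which means $V(s_1)\le\gamma_1(1-\gamma_1)$. We have $(s_1+s)/(s_1-s)\le(s_0+s)/(s_0-s)$. Letting $\gamma_1\uparrow\gamma_\star$ in \eqref{eq:compare} gives $\gamma>\gamma_\star$.\qed

\subsection{Proof of Lemma~\ref{lem:pos}}\label{app:pos}
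We use Gordon's escape theorem \cite{Gor}. Let $A$ be a closed subset of a Euclidean unit sphere, and let $\mathsf w=\EE\sup_{h\in A}g^\T h$ with $g$ standard Gaussian. If $\mathsf w<m/\sqrt{m+1}$, then a uniform subspace of codimension $m$ meets $A$ with probability at most $3.5\exp(-(m/\sqrt{m+1}-\mathsf w)^2/18)$.

By invariance we may take $B$ fixed, $\xi$ uniform, and $F\cap\xi^\perp$ uniform in $\xi^\perp$ given $\xi$. Its codimension there is at least $(1-\gamma_1)n$. The hypotheses say that
\[
s_1g_1(s_1)<1-\gamma_1\qquad\text{and}\qquad(s_1+\delta_1)g_1(s_1)<1 .
\]
Let $B_1=B+s_1-c_1$. For small $c_1$, we have $B_1\ge(s_1-s_0)/2$, and $n^{-1}\tr B_1^{-1}$ is as close to $g_1(s_1)$ as we wish. By concentration on the sphere, $(s_1+\delta_1)\xi^\T B_1^{-1}\xi\le1-c$ outside an event of probability $e^{-cn}$. On the complement, the Sherman-Morrison formula shows that $B_2=B_1-(s_1+\delta_1)\xi\xi^\T$ is positive definite, with $\tr B_2^{-1}\le\tr B_1^{-1}+C$.

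Writing $h_\perp$ for the projection of $h$ on $\xi^\perp$,
\[
h^\T Bh-\delta_1(\xi^\T h)^2-c_1\|h\|^2=h^\T B_2h-s_1\|h_\perp\|^2 .
\]
If this is negative for some $h\in F$, then $F\cap\xi^\perp$ meets the set $A=\{h_\perp:\|h_\perp\|=1,\ h^\T B_2h\le s_1\}$. For this set, $\mathsf w^2\le s_1\tr B_2^{-1}\le(1-\gamma_1-c)n$. By Gordon's theorem, the probability of a meeting is exponentially small. The constants $c$ are uniform for small $c_1$, so the lemma follows by decreasing $c_1$.\qed

\subsection{Proof of Lemma~\ref{lem:neg}}\label{app:neg}
Fix $S$ with $|S|=\lceil\gamma_1N\rceil$. By asymptotic freeness \cite{CS}, the expected spectral measure of $M_S$ converges to the free compression $\tilde\nu$ of $\nu$. Its $R$-transform is $R_{\tilde\nu}(z)=R_\nu(\gamma_1z)$ \cite[Lecture~14]{NS}. In terms of $\tilde g(z)=\int(t+z)^{-1}\tilde\nu(dt)$, this reads
\begin{equation}\label{eq:subord}
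\gamma_1\tilde g(z)=g_1(\omega(z)),\qquad\omega(z)=z+\frac{1-\gamma_1}{\gamma_1\tilde g(z)} .
\end{equation}
The identity holds for large $|z|$. It extends to all non-real $z$, because $\omega$ preserves each half-plane.

Suppose that $\tilde\nu$ is carried by $[0,\infty)$. Then $\omega$ is analytic near $(0,\infty)$, with $\omega'\ge1$ on this interval, and maps it onto some $(\omega_0,\infty)$ with $\omega_0\ge0$. By \eqref{eq:subord}, $g_1$ extends analytically across $(\omega_0,\infty)$. By Stieltjes inversion, $\nu$ has no mass on $(-\infty,-\omega_0)$, so $\omega_0\ge s_0>0$. In particular $\tilde g(0+)<\infty$. Thus
\[
\gamma_\star\ge\phi(\omega(z))=\gamma_1\big(1-z\tilde g(z)\big)\xrightarrow[z\downarrow0]{}\gamma_1,
\]
a contradiction.

Hence $\tilde\nu$ charges $(-\infty,0)$. With $f(t)=\min((-t)_+,1)$, we get $\EE\tr f(M_S)\ge cN$. The variable $\tr f(M_S)$ is a $2K\sqrt N$-Lipschitz function of $O$, and it is at most the number of negative eigenvalues of $M_S$. By \eqref{eq:conc}, it is less than $2$ with probability at most $e^{-cN^2}$. A union bound covers all $S$ of this size, and interlacing covers the larger sets.\qed

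\end{document}
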